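# A Coupling Proof of the Fast Convergence of Softmax Policy Mirror Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy mirror ascent (SPMA) is a policy optimization method that multiplies each action probability by an affine function of its advantage. The main theorem of Asad et al. (2025) gives its linear convergence rate on tabular MDPs. We give a short, self-contained proof of this theorem, with the same constants and a weaker step-size condition. We realize an SPMA step as a comparison between two sampled actions. The constant that governs the rate is then the probability of a single event, at the worst state. The proof needs no second-moment estimate, performance difference lemma or Bellman optimality equation. For function approximation (FA), we show that the bound stated by Asad et al. fails on a two-state MDP. We prove that it holds, with the same rate and neighbourhood, when the initial error is measured in the $\ell_\infty$ norm.

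## 1 INTRODUCTION

Many policy gradient (PG) methods converge quickly because they behave like a damped form of policy iteration. The basic example is conservative policy iteration (Kakade and Langford, 2002), which mixes the current policy with a greedy one. With mixing weight $c$, each step multiplies the $\ell_\infty$ error by at most $1-c(1-\gamma)$ (Bhandari and Russo, 2021, Theorem 1(b)). Liu et al. (2024, Theorem 2.12) obtain this rate for any update that achieves a fraction $c$ of the greedy improvement at every state. Linear rates are also known for natural policy gradient (Liu et al., 2024) and for a broader family of multiplicative updates (Li et al., 2025). For a given method, the main task is to identify $c$.

Asad et al. (2025) carry out this task for SPMA, a refinement of an algorithm of Vaswani et al. (2021). They express the improvement as a second moment of the advantage and bound that moment from below. Gurucharan et al. (2026) use the same second moment to prove monotonic improvement for an update of the same form with an adaptive step-size.

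We read $c$ directly from a way of sampling the updated policy. The sampling rule is *proportional imitation*, whose connection to replicator dynamics is due to Schlag (1998). To our knowledge, it has not previously been used to prove this rate. Our contributions are as follows.

**Contribution 1**: In Section 3, we recover the tabular theorem of Asad et al. (2025, Theorem 2) at full strength, including ties between actions. The whole proof consists of two one-line observations, Eqs. (1) and (3), and the two short arguments in Appendix B.1. The same coupling gives their linear and super-linear rates for bandits.

**Contribution 2**: In Section 4.1, we give a counterexample to their state-wise contraction lemma and to the FA theorem deduced from it. That theorem therefore cannot be proved as stated.

**Contribution 3**: In Section 4.2, we prove a corrected FA theorem. The contraction factors and the neighbourhood are unchanged, and the conclusion holds at every state.

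## 2 PROBLEM FORMULATION

Let $\langle\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma\rangle$ be a Markov decision process (MDP) with finitely many states and actions, transition kernel $\mathcal P$, rewards in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. For a policy $\pi$ and a function $Q$ on $\mathcal S\times\mathcal A$, write $\langle\pi,Q\rangle_s:=\sum_a\pi(a|s)Q(s,a)$. The value and action-value functions of $\pi$ lie in $[0,\frac1{1-\gamma}]$ and satisfy
$$V^\pi(s)=\langle\pi,Q^\pi\rangle_s,\qquad Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').$$
By the second equation, for any two policies and any real $\kappa$,
$$V^\pi-V^{\pi'}\le\kappa\ \text{ everywhere}\quad\Longrightarrow\quad Q^\pi-Q^{\pi'}\le\gamma\kappa\ \text{ everywhere}.\tag{1}$$

We write $A^\pi(s,a):=Q^\pi(s,a)-V^\pi(s)$ and $J(\pi):=\mathbb E_{s\sim\rho}V^\pi(s)$. We denote by $\pi^*$ a policy that is optimal at every state (Puterman, 2014), and set $V^*:=V^{\pi^*}$. A $K$-armed bandit is the case of one state, $K$ actions and $\gamma=0$.

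## 3 SPMA AS A DUEL: TABULAR PARAMETRIZATION

With step-size $0<\eta\le1-\gamma$, the tabular SPMA update is
$$\pi_{t+1}(a|s)=\pi_t(a|s)\,\big(1+\eta A^{\pi_t}(s,a)\big).\tag{2}$$
We first describe how to sample from $\pi_{t+1}$, and then state the resulting rates.

### 3.1 Bandit Setting

In a *duel*, we draw an incumbent $a$ and a challenger $b$ independently from $\pi_t$. The winner $w$ is $b$ with some probability $\sigma(a,b)$, and is $a$ otherwise. Adding the mass that arm $i$ gains and subtracting the mass that it loses gives
$$\Pr[w=i]=\pi_t(i)\Big[1+\sum_j\pi_t(j)\big(\sigma(j,i)-\sigma(i,j)\big)\Big].\tag{3}$$
Proportional imitation is the choice $\sigma(a,b)=\eta\max\{r(b)-r(a),0\}$. For this choice $\sigma(j,i)-\sigma(i,j)=\eta(r(i)-r(j))$, so Eq. (3) is exactly the SPMA update.

### 3.2 MDP Setting

At a state $s$, we run the same duel with $Q^{\pi_t}(s,\cdot)$ in place of $r$. Draw $a,b\sim\pi_t(\cdot|s)$ and $U\sim\mathrm{Unif}[0,1]$ independently, and set
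$$w:=\begin{cases}b&\text{if }U<\eta\,\big[Q^{\pi_t}(s,b)-Q^{\pi_t}(s,a)\big],\\ a&\text{otherwise.}\end{cases}\tag{4}$$
The threshold is at most $1$ because $\eta\le1-\gamma$. Hence, by Eq. (3), the winner has law $\pi_{t+1}(\cdot|s)$. In particular, Eq. (2) defines a policy.

### 3.3 Theoretical Results

We begin with the bandit rates (Asad et al., 2025, Theorems 1 and 4), which are proved in Appendix A.

**Theorem 1.** *Consider a bandit with a unique best arm $a^*$, gap $\Delta_{\min}:=r(a^*)-\max_{a\ne a^*}r(a)$ and uniform $\pi_0$.*

*(i) For $0<\eta\le1$, update (2) satisfies*
$$r(a^*)-\langle\pi_T,r\rangle\le\big(1-\tfrac1K\big)\exp\big(-\eta\Delta_{\min}T/K\big).$$

*(ii) The update with gap-dependent step-sizes, $\pi_{t+1}(i)=\pi_t(i)\big[1+\sum_j\pi_t(j)\operatorname{sign}(r(i)-r(j))\big]$, satisfies*
$$r(a^*)-\langle\pi_T,r\rangle\le\big(1-\tfrac1K\big)^{2^T}.$$

For an MDP, let $G_t(s):=\arg\max_aQ^{\pi_t}(s,a)$ be the set of *greedy* actions, and define
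$$\Delta^t(s):=\max_aQ^{\pi_t}(s,a)-\max_{a\notin G_t(s)}Q^{\pi_t}(s,a),\qquad C_t:=\min_s\ \pi_t(G_t(s)|s)\,\Delta^t(s).$$
The minimum is over the states that have a non-greedy action. If there are none, set $C_t:=0$. The main theorem, proved in Appendix B.1, is the following.

**Theorem 2.** *For every initial policy and every $0<\eta\le1-\gamma$, update (2) satisfies*
$$\|V^*-V^{\pi_T}\|_\infty\le\Big(\prod_{t=0}^{T-1}\alpha_t\Big)\|V^*-V^{\pi_0}\|_\infty,\qquad\alpha_t:=1-\eta\,C_t(1-\gamma).$$

This contains Theorem 2 of Asad et al. (2025), and their additional condition $\eta<1/(C_t(1-\gamma))$ is not needed. Their constant $C_t$ equals ours unless all actions tie at some state, in which case theirs is zero. Omitting such states justifies the exclusion of terminal states suggested in their Appendix C.3, without changing the norm.

The shortest earlier proof known to us combines Lemma 1 of Asad et al. (2025) with Theorem 2.12 of Liu et al. (2024). It has two stages, which compare with ours as follows.

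| Stage | Earlier proof | Appendix B.1 |
|---|---|---|
| Gain at one state | Write the gain as $\eta\,\mathbb E[A^2]$, split off the greedy actions, condition on the others, apply Jensen's inequality, substitute $\mathbb E[A]=0$, and bound the conditional mean using the gap | The winner is never worse than the incumbent, and it is greedy on an independent event of probability at least $\eta C_t$ |
| From gain to rate | Apply the performance difference lemma, monotonicity of the policy's Bellman operator, the optimality equation, and contraction of the optimality operator | Apply Eq. (1) twice |

The new argument is in the first stage, which is the part specific to SPMA. Our second stage is a condensed form of the classical policy iteration argument used by Bhandari and Russo (2021) and Liu et al. (2024). Pairs of independent samples also appear in Liu et al. (2024, Lemma 2.5), where they express covariances. Here they generate the next policy itself.

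## 4 HANDLING FUNCTION APPROXIMATION

This section is not needed for Theorem 2. Let $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$ for an arbitrary real-valued model $f_\theta$, and let $\pi_t:=\pi_{\theta_t}$. Denote the right-hand side of Eq. (2) by $\pi_{t+1/2}$. With FA, SPMA chooses $\theta_{t+1}$ to approximately minimize
$$\tilde\ell_t(\theta):=\sum_sd^{\pi_t}(s)\,\mathrm{KL}\big(\pi_{t+1/2}(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big),$$
where $d^\pi(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr^\pi[s_k=s\mid s_0\sim\rho]$. We keep the three assumptions of Asad et al. (2025).

**Assumption 1** (Excess risk). $\tilde\ell_t(\theta_{t+1})-\inf_\theta\tilde\ell_t(\theta)\le\epsilon_{\rm stat}$ for all $t$.

**Assumption 2** (Bias). $\inf_\theta\tilde\ell_t(\theta)\le\epsilon_{\rm bias}$ for all $t$.

**Assumption 3** (Exploration). $\rho(s)\ge\rho_{\min}>0$ for all $s$.

We also keep their constant
$$\beta:=\frac{\sqrt{2(\epsilon_{\rm stat}+\epsilon_{\rm bias})}}{(1-\gamma)^2\rho_{\min}}.$$

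### 4.1 Comparison to the Existing Guarantee

Lemma 2 of Asad et al. (2025) asserts that an exact step multiplies $V^*(s)-V^{\pi_t}(s)$ by at most $\alpha_t$ at *each* state. Its proof applies the contraction of the Bellman operator state by state, although that contraction holds only in norm. Their Theorem 3 averages the lemma over $\rho$. For $T=1$, it states that
$$J(\pi^*)-J(\pi_1)\le\alpha_0\,\big(J(\pi^*)-J(\pi_0)\big)+\beta.\tag{5}$$

**Proposition 1.** *There is an MDP with two states, two actions and $\gamma=1/2$ with the following property. For every $0<\eta<1/2$, some tabular softmax initialization gives an exact step that satisfies Assumptions 1–3 with $\beta=0$, but violates both the state-wise contraction and Eq. (5).*

The example is given in Appendix B.2. It has a state that is far from optimal, but at which the policy is already almost greedy and so barely changes.

### 4.2 Theoretical Guarantee

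Changing the norm of the initial error is enough to repair the statement, as we prove in Appendix B.3.

**Theorem 3.** *Under Assumptions 1–3, for $0<\eta\le1-\gamma$ and $\alpha_t$ as in Theorem 2,*
$$J(\pi^*)-J(\pi_T)\le\|V^*-V^{\pi_T}\|_\infty\le\Big(\prod_{t=0}^{T-1}\alpha_t\Big)\|V^*-V^{\pi_0}\|_\infty+\beta\sum_{t=0}^{T-1}\prod_{i=t+1}^{T-1}\alpha_i.$$

Since $\|V^*-V^{\pi_0}\|_\infty\le(J(\pi^*)-J(\pi_0))/\rho_{\min}$, the bound of Asad et al. becomes valid when its first term is divided by $\rho_{\min}$. Their conclusions about the rate and the size of the neighbourhood therefore stand.

## 5 DISCUSSION

At every state, an action from the updated SPMA policy can be obtained by modifying an action from the current policy. The modification never lowers the action value. With probability at least $\eta C_t$, it makes the action greedy, whichever action was drawn. This explains why SPMA has the rate of conservative policy iteration with mixing weight $\eta C_t$.

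As in the original theorem, the rate depends on the iterates through $C_t$, and we do not prove a lower bound on $\inf_tC_t$. We have also assumed exact advantages. Proposition 1 applies equally to the inexact-advantage bound of Asad et al. (2025, Theorem 5), whose repair we leave open.

---

# Supplementary Material

**Organization of the Appendix**

- A: Multi-armed Bandit Proofs
- B: MDP Proofs

## A Multi-armed Bandit Proofs

**Proof of Theorem 1.** Let $q_t:=1-\pi_t(a^*)$. Then $q_0=1-1/K$ and $r(a^*)-\langle\pi_T,r\rangle\le q_T$.

(i) Consider the duel (4). An incumbent equal to $a^*$ is never replaced, so $\pi_t(a^*)\ge1/K$ for all $t$. The winner is also $a^*$ on the event $\{b=a^*,\ U<\eta\Delta_{\min}\}$, which is independent of the incumbent. Hence $q_{t+1}\le q_t(1-\eta\Delta_{\min}/K)\le q_t\exp(-\eta\Delta_{\min}/K)$.

(ii) By Eq. (3), this update is the duel with $\sigma(a,b)=\mathbf 1\{r(b)>r(a)\}$. Its winner differs from $a^*$ exactly when both draws do, so $q_{t+1}=q_t^2$. ∎

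## B MDP Proofs

In Appendices B.1 and B.3, we fix $t$ and abbreviate
$$V:=V^{\pi_t},\quad Q:=Q^{\pi_t},\quad V':=V^{\pi_{t+1}},\quad Q':=Q^{\pi_{t+1}},$$
$$c:=\eta C_t,\qquad e:=\|V^*-V\|_\infty,\qquad\kappa:=\max_s\,[V(s)-V'(s)].$$

### B.1 Tabular Setting

**Lemma 1.** *Under update (2), $c\le1$ and, for every state $s$,*
$$\langle\pi_{t+1},Q\rangle_s\ \ge\ (1-c)\,V(s)+c\max_aQ(s,a).$$

*Proof.* If every action is greedy at $s$, both sides equal $V(s)$. If this holds at all states, then $c=0$.

At any other state, run the duel (4) and consider the event
$$F:=\{b\in G_t(s)\ \text{ and }\ U<\eta\Delta^t(s)\}.$$
It is independent of the incumbent $a$. Its probability is $p=\eta\,\pi_t(G_t(s)|s)\,\Delta^t(s)$, so $c\le p\le1$.

On $F$ the winner is greedy: either $a$ is greedy and stays, or it trails $b$ by at least $\Delta^t(s)$ and is replaced. Off $F$ we still have $Q(s,w)\ge Q(s,a)$. By independence,
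$$\langle\pi_{t+1},Q\rangle_s=\mathbb E\,Q(s,w)\ \ge\ (1-p)\,V(s)+p\max_aQ(s,a).$$
Since $\max_aQ(s,a)\ge V(s)$, we may lower $p$ to $c$. ∎

**Proof of Theorem 2.** By Eq. (1), $Q'+\gamma\kappa\ge Q$. Averaging over $\pi_{t+1}$ and using Lemma 1 gives, for every $s$,
$$V'(s)+\gamma\kappa\ \ge\ (1-c)\,V(s)+c\max_aQ(s,a).\tag{6}$$
The right-hand side is at least $V(s)$. Hence $\kappa\le\gamma\kappa$, that is, $\kappa\le0$.

By Eq. (1) again, $\max_aQ(s,a)\ge\langle\pi^*,Q\rangle_s\ge V^*(s)-\gamma e$. Also $V(s)\ge V^*(s)-e$. Therefore
$$(1-c)\,V(s)+c\max_aQ(s,a)\ \ge\ V^*(s)-(1-c+c\gamma)\,e\ =\ V^*(s)-\alpha_te.\tag{7}$$
Eqs. (6) and (7), with $\kappa\le0$, give $0\le V^*-V'\le\alpha_te$. Iterating over $t$ proves the theorem. ∎

### B.2 A Counterexample to State-wise Contraction

**Proof of Proposition 1.** Take states $x,y$ with $\rho(x)=31/32$ and $\rho(y)=1/32$, and let $\gamma=1/2$.

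- At $x$, action 1 pays $3/8$ and stays at $x$. Action 2 pays $0$ and moves to $y$.
- The state $y$ is absorbing. There, action 1 pays $1$ and action 2 pays $0$.

Listing values in the order $(x,y)$, we have $V^*=(1,2)$. Let $\pi_0(2|x)=q$ and $\pi_0(2|y)=1/2$, and define $\pi_1$ by Eq. (2).

First take $q=0$. Then
$$V^{\pi_0}=(\tfrac34,1),\qquad Q^{\pi_0}(x,\cdot)=(\tfrac34,\tfrac12),\qquad Q^{\pi_0}(y,\cdot)=(\tfrac32,\tfrac12).$$
Thus $C_0=1/4$ and $\alpha_0=1-\eta/8$. The update leaves the policy at $x$ unchanged and gives $\pi_1(1|y)=\frac12(1+\frac\eta2)$. Hence $V^{\pi_1}=(\frac34,1+\frac\eta2)$, and
$$V^*(x)-V^{\pi_1}(x)=\tfrac14>\alpha_0\big(V^*(x)-V^{\pi_0}(x)\big),$$
$$J(\pi_1)-J(\pi_0)=\frac{16\eta}{1024}<\frac{35\eta}{1024}=(1-\alpha_0)\big(J(\pi^*)-J(\pi_0)\big).$$

The greedy actions are unique, so all these quantities are continuous in $q$ at $0$. Both strict inequalities therefore hold for some $q>0$. For this $q$, the policies $\pi_0$ and $\pi_1$ have full support and are tabular softmax policies. Thus Assumptions 1–3 hold with $\epsilon_{\rm stat}=\epsilon_{\rm bias}=0$, and the second inequality contradicts Eq. (5). ∎

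The failure does not depend on exact minimization. As $\epsilon_{\rm stat}\to0$, we have $\pi_1\to\pi_{1/2}$ and $\beta\to0$. So Eq. (5) also fails for every sufficiently accurate inner loop.

### B.3 Function Approximation With Exact Advantage

Let $H:=1/(1-\gamma)$ and $\delta:=\sqrt{(\epsilon_{\rm stat}+\epsilon_{\rm bias})/(2\rho_{\min})}$, so that $\beta=2H^2\delta/\sqrt{\rho_{\min}}$. Let $d_s$ be the normalized discounted occupancy measure of $\pi_t$ started at $s$, and define
$$D_s(\pi):=\sum_xd_s(x)\,\mathrm{KL}\big(\pi_{t+1/2}(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$
Since $d^{\pi_t}=\sum_{s'}\rho(s')d_{s'}\ge\rho_{\min}d_s$, the assumptions give
$$D_s(\pi_{t+1})\le2\delta^2\quad\text{for every }s.\tag{8}$$
We use Pinsker's inequality in the following form. For distributions $\mu,\nu$ and a function $f$ with values in $[0,H]$,
$$|\langle\mu-\nu,f\rangle|\le H\sqrt{\mathrm{KL}(\mu\|\nu)/2}.\tag{9}$$

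The next lemma replaces the inequality $\kappa\le0$. Its first step, Eq. (10), is the surrogate lower bound of Vaswani et al. (2021, Proposition 3), which we derive here in full.

**Lemma 2.** *Under the hypotheses of Theorem 3, $\kappa\le2H^2\delta$.*

*Proof.* Fix $s$. The function $L(x,a):=\ln\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}$ is bounded because both policies have full support. Take expectations over trajectories of $\pi_t$ started at $s$. Importance sampling, $r\ge0$ and $\exp(z)\ge1+z$ give
$$V'(s)=\sum_{k\ge0}\gamma^k\,\mathbb E\Big[r(s_k,a_k)\exp\sum_{j\le k}L(s_j,a_j)\Big]\ \ge\ V(s)+\sum_{j\ge0}\gamma^j\,\mathbb E\big[Q(s_j,a_j)L(s_j,a_j)\big].$$
By the definition of $\pi_{t+1/2}$,
$$\eta\,\pi_t(a|x)Q(x,a)=\pi_{t+1/2}(a|x)-\big(1-\eta V(x)\big)\pi_t(a|x).$$
Here $1-\eta V(x)\ge0$, and $\langle\pi_t,L\rangle_x\le0$ because it is the negative of a KL divergence. Hence $\eta\langle\pi_t,QL\rangle_x\ge\langle\pi_{t+1/2},L\rangle_x$, and
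$$V'(s)-V(s)\ \ge\ \frac H\eta\sum_xd_s(x)\langle\pi_{t+1/2},L\rangle_x=\frac H\eta\big[D_s(\pi_t)-D_s(\pi_{t+1})\big].\tag{10}$$

If $V'(s)\ge V(s)$, there is nothing to prove at $s$. Otherwise, Eqs. (8) and (10) give $D_s(\pi_t)\le D_s(\pi_{t+1})\le2\delta^2$. Unrolling the identity
$$V(s)-V'(s)=\langle\pi_t-\pi_{t+1},Q'\rangle_s+\gamma\,\mathbb E[V(s_1)-V'(s_1)]$$
gives the performance difference formula of Kakade and Langford (2002),
$$V(s)-V'(s)=H\sum_xd_s(x)\langle\pi_t-\pi_{t+1},Q'\rangle_x.$$
Add and subtract $\pi_{t+1/2}$, apply Eq. (9) to both parts, and use the concavity of the square root. This yields
$$V(s)-V'(s)\le H^2\Big(\sqrt{D_s(\pi_t)/2}+\sqrt{D_s(\pi_{t+1})/2}\Big)\le2H^2\delta.\qquad∎$$

**Proof of Theorem 3.** Lemma 1, applied to $\pi_{t+1/2}$, and Eq. (7) give $\langle\pi_{t+1/2},Q\rangle_s\ge V^*(s)-\alpha_te$. Keeping only the term $x=s$ in Eq. (8) and applying Eq. (9) gives
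$$|\langle\pi_{t+1/2}-\pi_{t+1},Q\rangle_s|\le H\delta/\sqrt{d_s(s)}.$$
As before, $V'(s)+\gamma\kappa\ge\langle\pi_{t+1},Q\rangle_s$ by Eq. (1). Combining these three bounds with Lemma 2,
$$V^*(s)-V'(s)\le\alpha_te+R(s),\qquad R(s):=\frac{H\delta}{\sqrt{d_s(s)}}+2\gamma H^2\delta.$$

It remains to check that $R(s)\le\beta$. If there is only one state, then $d_s(s)=1$ and $R(s)=(1+\gamma)H^2\delta\le\beta$. Otherwise $\rho_{\min}\le1/2$, and $d_s(s)\ge1-\gamma$ gives
$$R(s)\le\big(\sqrt{1-\gamma}+2\gamma\big)H^2\delta\le\tfrac{17}8H^2\delta\le2\sqrt2\,H^2\delta\le\beta.$$
Thus $\|V^*-V^{\pi_{t+1}}\|_\infty\le\alpha_t\|V^*-V^{\pi_t}\|_\infty+\beta$. Since $\alpha_t\ge0$, unrolling this recursion gives the $\ell_\infty$ bound. Averaging over $\rho$ gives the bound on $J(\pi^*)-J(\pi_T)$. ∎
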